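# TESTING LOG DENSITY ANOVA MODELS WITH UNBOUNDED INTERACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The structure of a multivariate distribution can be read from the terms missing in an ANOVA decomposition of its log density. We ask how many observations are needed to test such a structure when no bound is placed on the terms. For any ANOVA model on a table of $N$ cells, whose $s$ sufficient margins have $D$ entries in all, we construct a test that detects every departure of Hellinger size $\epsilon$ from $O(\{D\log(es/\epsilon)+\sqrt N\}/\epsilon^2)$ observations. For $d$ variables with a large number $k$ of levels and $\epsilon\le 1/25$, this is optimal up to logarithmic factors for the model with all terms of order at most $r<d$, where the sample size is $(k^r+k^{d/2})/\epsilon^2$. In particular, the hypothesis of no three-way interaction is polynomially harder to test than conditional independence. We also show that, for $r\ge2$, deciding whether a block of terms can be dropped may take as many observations, up to logarithms, as estimating the whole model. The results concern sample size; the test is not known to be computable in polynomial time.

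*Key words and phrases:* Entropy, goodness of fit, graphical models, log-linear models, minimax testing, sparse contingency tables.

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ from a density $p\propto e^{\eta}$ on a product domain $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$. An ANOVA model for $p$ asserts that

$$\eta(x)=\sum_{A\in\mathcal S}\eta_A(x_A), \tag{1.1}$$

where $\mathcal S$ is a given family of subsets of the variables and $\eta_A$ depends only on the variables in $A$. Independence, conditional independence graphs, and the absence of high order interactions are all hypotheses of this form.

To judge whether terms can be removed from (1.1), Gu (2004) proposed a Kullback-Leibler projection, and Gu, Jeon, and Lin (2013) a squared error projection suited to high dimensions. Neither comes with a sampling distribution. The latter authors suggested, on the strength of simulations, that the structure can be assessed even when the density is poorly estimated. This raises two questions. How many observations does a valid test of (1.1) need? And is testing really cheaper than estimation?

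Available guarantees restrict the density. The convergence theory of Gu, Jeon, and Lin (2013) rests on conditions that they justify by a bound on $\eta$. The sample sizes for structure recovery in Wu, Sanghavi, and Dimakis (2019) and Vuffray, Misra, and Lokhov (2020) grow exponentially with the size of the interactions, and Fan et al. (2026) impose conditions on a Gram matrix. Such restrictions are hard to check, and strongly dependent data leave most of a product domain nearly empty. We answer both questions without them, on finite domains. Equivalently, the densities may be taken to be histograms on $[0,1]^d$.

On a finite domain (1.1) is a log-linear model, and its testing goes back to Bartlett (1935). The sparse asymptotics of Haberman (1977) and Koehler (1986) need regularity of the cell means. Exact conditional tests (Diaconis and Sturmfels (1998)) control the level but come without a guarantee of power. Optimal sample sizes for arbitrary cell probabilities are known for independence and conditional independence; see Table 1 and also Kim et al. (2023). These models have fits in closed form. To our knowledge the answer has been unknown even for the simplest model that has none, Bartlett's hypothesis of no three-way interaction.

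Table 1. Order of the sample size for testing a model for a $k\times k\times k$ table, at a small fixed separation.

| Interactions in the model | Sample size | Source |
|---|---|---|
| none | $k^{3/2}$ | Acharya, Daskalakis, and Kamath (2015) |
| $\eta_{1,2}$ | $k^{5/3}$ | Diakonikolas and Kane (2016) |
| $\eta_{1,3},\eta_{2,3}$ | $k^{7/4}$ | Canonne et al. (2018) |
| $\eta_{1,2},\eta_{1,3},\eta_{2,3}$ | between $k^2/\log^5k$ and $k^2$ | Corollary 3 below |

Suppose the model has $D$ parameters and the table has $N$ cells. A simple null can be tested with about $\sqrt N$ observations, and the model can be fitted with about $D$. The two steps do not combine directly, because a fit that is close in Hellinger distance may be far too small on a few cells, and those cells then dominate a chi-square statistic. Running a high-confidence test (Diakonikolas et al. (2018)) against each point of a fine net of the model costs about $\sqrt{DN}$, or $k^{5/2}$ for Bartlett's hypothesis.

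Our first result is that $D+\sqrt N$ is attainable, up to a logarithm, for every model. The test uses an extension of Laplace's add-one rule to exponential families. The chi-square error of this rule, on a set determined by the data, is bounded by the entropy of the sufficient statistic divided by the sample size. The construction also covers some infinite-dimensional nulls on continuous domains.

Our second result is that both terms are needed. Let each variable have $k$ levels, and let the model contain all terms of order at most $r<d$. For large $k$, the sample size needed at Hellinger separation $\epsilon\le1/25$ is

$$\frac{k^r+k^{d/2}}{\epsilon^2}, \tag{1.2}$$

up to factors logarithmic in $k$ and $1/\epsilon$ and constants depending on $r$.

The cost $k^r$ persists when the alternative is confined to a model of order $r$. For $r\ge2$ and $d\ge r+2$, it is incurred in deciding whether a single $r$-way term can be dropped. For a suitable block of terms the cost is $(dk)^r/\epsilon^2$ up to logarithms, which is enough to estimate the entire model. Thus, without some restriction on the density, structure cannot in general be assessed much sooner than the density can be estimated.

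Section 2 fixes the notation. The estimate is analyzed in Section 3 and the test in Section 4. Lower bounds are proved in Section 5 and carried to nested models in high dimensions in Section 6. Section 7 discusses the limits of the results.

## 2. Preliminaries

### 2.1. Models and distances

Densities and integrals are with respect to a known probability measure $\rho$ on $\mathcal X$, uniform when $\mathcal X$ is finite. For non-negative $f$ and $g$, write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For probability densities, $h$ bounds the total variation distance, and $h^2$ is at most the Kullback-Leibler divergence KL.

The family $\mathcal S$ is taken to contain all singletons and to be closed under taking subsets. Its *order* is the largest size of a member. Let $\mathcal M(\mathcal S)$ be the set of densities of form (1.1), with arbitrary real-valued terms, and let $\mathcal M_r$ be the model with all terms of order at most $r$.

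Write $h(p,\mathcal M)=\inf_{q\in\mathcal M}h(p,q)$. Let $n^*(\mathcal M,\epsilon)$ be the least sample size at which some test of

$$H_0:p\in\mathcal M\qquad\text{versus}\qquad H_a:h(p,\mathcal M)\ge\epsilon$$

has both error probabilities uniformly at most $1/10$. When $H_a$ is also restricted to a larger model $\mathcal M'$, write $n^*(\mathcal M,\mathcal M',\epsilon)$. Throughout, $0<\epsilon\le1$.

On a finite domain, error probabilities are continuous in $p$, so the guarantees of a test extend to the closures of the two hypotheses. The closure of $\mathcal M(\mathcal S)$ contains every density that is a product of non-negative factors $F_A(x_A)$, $A\in\mathcal S$.

### 2.2. Entropy of the sufficient statistic

Let $a:\mathcal X\to\mathbb Z^D$ take finitely many values, each with positive $\rho$-probability. Let $\mathcal M$ be any set of densities of the form

$$p(x)=\exp\{\theta^Ta(x)-\psi(\theta)\},\qquad\theta\in\mathbb R^D. \tag{2.1}$$

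Put $T_n=\sum_{i\le n}a(X_i)$, and let $H_n$ be the supremum over $p\in\mathcal M$ of the Shannon entropy of $T_n$.

For $\mathcal M(\mathcal S)$ on a finite domain, let $s$ be the number of maximal sets $A\in\mathcal S$. Put $D_A=\prod_{j\in A}|\mathcal X_j|$ and $D=\sum D_A$, summing over the maximal sets. Take for $a$ the indicators of the cells of these margins, so that $T_n$ lists the marginal tables. The $A$-margin has at most $\binom{n+D_A}{D_A}$ possible values, and by Jensen's inequality

$$H_n\le\sum_AD_A\log\{e(1+n/D_A)\}\le D\log\{e(1+sn/D)\}.$$

Hence for each $C$ there is a $C'$, depending only on $C$, such that

$$n\epsilon^2\ge C'D\log(es/\epsilon)\quad\text{implies}\quad n\epsilon^2\ge CH_n. \tag{2.2}$$

## 3. Estimation in Chi-Square

Work in the setting of (2.1). Let $f_j$ be the probability function of $T_j$ when the observations are drawn from $\rho$; it involves no unknown parameter. Define

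$$\ell(x)=\frac{f_{n-1}(T_n-a(x))}{f_n(T_n)},\qquad u(x)=\frac{f_n(T_n)}{f_{n+1}(T_n+a(x))},\qquad G=\{x:u(x)\le4\ell(x)\}. \tag{3.1}$$

Both denominators are almost surely positive, whatever the true density.

The function $\ell$ is the conditional density of $X_1$ given $T_n$ under the model, which is the classical Rao-Blackwell estimate. The value $u(x)$ is what that estimate would be at $x$ had $x$ been observed once more. In a saturated table $u$ adds one to each count, a rule whose chi-square risk was bounded by Kamath et al. (2015). The set $G$ discards the points at which one more observation would matter greatly. Restricting a chi-square guarantee to a set of large mass is a device that Arora et al. (2023) used for Bayesian networks.

Let $p\in\mathcal M$, and let $P_j(t)=e^{\theta^Tt-j\psi(\theta)}f_j(t)$ be the law of $T_j$ under $p$. As in the shift identities of Hudson (1978), the exponential factors combine to give

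$$\alpha(x):=\frac{\ell(x)}{p(x)}=\frac{P_{n-1}(T_n-a(x))}{P_n(T_n)},\qquad \beta(x):=\frac{p(x)}{u(x)}=\frac{P_{n+1}(T_n+a(x))}{P_n(T_n)}. \tag{3.2}$$

So the estimates are accurate if the law of the random walk $T_n$ is nearly unchanged by conditioning on one step. Small entropy forces this, an idea familiar from Kaimanovich and Vershik (1983).

**Lemma 1.** *For $p\in\mathcal M$, both $E\int p(\sqrt\alpha-1)^2$ and $E\int p(\sqrt\beta-1)^2$ are at most $H_n/n$.*

**Proof.** Let $P_j^x(t)=P_{j-1}(t-a(x))$ be the law of $T_j$ given $X_1=x$. By (3.2),

$$E\big(\sqrt{\alpha(x)}-1\big)^2\le\sum_t\Big\{\sqrt{P_{n-1}(t-a(x))}-\sqrt{P_n(t)}\Big\}^2\le\mathrm{KL}(P_n^x,P_n),$$

$$E\big(\sqrt{\beta(x)}-1\big)^2\le\sum_t\Big\{\sqrt{P_{n+1}(t+a(x))}-\sqrt{P_n(t)}\Big\}^2\le\mathrm{KL}(P_{n+1}^x,P_{n+1}).$$

Integrated against $p$, the right sides are the mutual informations $I(X_1;T_n)$ and $I(X_1;T_{n+1})$. The second is at most the first, since $T_{n+1}$ adds an independent term to $T_n$. By the chain rule, independence, and symmetry,

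$$H_n\ge I(X_1,\ldots,X_n;T_n)=\sum_{i=1}^nI(X_i;T_n,X_1,\ldots,X_{i-1})\ge nI(X_1;T_n).\qquad\square$$

The loss that we need to control is

$$\Delta=\int_G\frac{(p-u)^2}{u}+\int_{G^c}p=\int_Gp\,\frac{(\beta-1)^2}{\beta}+\int_{G^c}p. \tag{3.3}$$

Write $w=(\sqrt\alpha-1)^2+(\sqrt\beta-1)^2$ and note that $G=\{\alpha\beta\ge1/4\}$. There are three cases.

- Off $G$, one of $\alpha$ and $\beta$ is below $1/2$, so $1\le12w$.
- On $G$ with $\beta\ge1/4$, one has $(\beta-1)^2/\beta=(\sqrt\beta-1)^2(1+\beta^{-1/2})^2\le9w$.
- On $G$ with $\beta<1/4$, one has $(\sqrt\beta-1)^2\ge1/4$, so
$$(\beta-1)^2/\beta\le1/\beta\le4\alpha\le8(\sqrt\alpha-1)^2+8\le32w.$$

Thus $\Delta\le32\int pw$, and Lemma 1 gives our first theorem.

**Theorem 1.** *For every $p\in\mathcal M$ in the setting of (2.1),*

$$E\,h^2(p,\ell)\le\frac{H_n}{n},\qquad E\,\Delta\le\frac{64H_n}{n}.$$

## 4. Testing the Model

### 4.1. Construction

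Fix a partition of $\mathcal X$ into sets $C_1,\ldots,C_N$, and put

$$h_N^2(f,g)=\sum_{j=1}^N\Big\{\Big(\int_{C_j}f\Big)^{1/2}-\Big(\int_{C_j}g\Big)^{1/2}\Big\}^2.$$

Then $h_N$ satisfies the triangle inequality and $h_N\le h$. For a table partitioned into its cells, $h_N=h$.

Take $3n$ observations and compute $u$ and $G$ from the first $n$. From the rest take a Poisson number with mean $n$. The supply runs out with probability at most $1/n$, which we add to the error probabilities. Let $Y_0$ count the points of this second sample in $G^c$, and let $Y_j$ count those in $C_j\cap G$. With $u_j=\int_{C_j\cap G}u$ and $\tau=\epsilon^2/(64N)$, define

$$W=Y_0+\sum_{j=1}^N\frac{(Y_j-nu_j)^2-Y_j}{n(u_j+\tau)}.$$

The test accepts the model if and only if

$$h(uI_G,\mathcal M)\le\epsilon/4\qquad\text{and}\qquad W\le n\epsilon^2/32. \tag{4.1}$$

The statistic $W$ and its analysis are adapted from Acharya, Daskalakis, and Kamath (2015) and Daskalakis, Kamath, and Wright (2018).

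### 4.2. Error probabilities

Assume $n\epsilon^2\ge C(H_n+\sqrt N)$ for a large absolute constant $C$, and condition on the first sample. For any true density $p$, put

$$p_0=\int_{G^c}p,\qquad p_j=\int_{C_j\cap G}p,\qquad\delta_j=\frac{(p_j-u_j)^2}{u_j+\tau},\qquad\Lambda=p_0+\sum_{j=1}^N\delta_j.$$

The $Y_j$ are independent Poisson variables with means $np_j$. If $Y$ is Poisson with mean $\lambda$, then $(Y-c)^2-Y$ has mean $(\lambda-c)^2$ and variance $2\lambda^2+4\lambda(\lambda-c)^2$. Hence $EW=n\Lambda$. Since $p_j/(u_j+\tau)\le1+\sqrt{\delta_j/\tau}$,

$$\mathrm{Var}\,W=np_0+\sum_j\Big\{\frac{2p_j^2}{(u_j+\tau)^2}+\frac{4np_j\delta_j}{u_j+\tau}\Big\}\le4N+\frac{4\Lambda}{\tau}+4n\Lambda+\frac{4n\Lambda^{3/2}}{\sqrt\tau}.$$

With $\bar\Lambda=\max(\Lambda,\epsilon^2)$, it follows that

$$\frac{\mathrm{Var}\,W}{(n\bar\Lambda)^2}\le\frac{260N}{(n\epsilon^2)^2}+\frac{36\sqrt N}{n\epsilon^2}.$$

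By Chebyshev's inequality, with probability at least $0.99$,

$$|W/n-\Lambda|\le\bar\Lambda/100. \tag{4.2}$$

Suppose $p\in\mathcal M$. By Theorem 1, $\Delta\le\epsilon^2/64$ with probability at least $0.99$. One has $h^2(uI_G,p)\le\Delta$, and $\Lambda\le\Delta$ by the Cauchy-Schwarz inequality. On this event and (4.2), both conditions in (4.1) hold.

Suppose instead that $h_N(p,\mathcal M)\ge\epsilon$ and that the first condition in (4.1) holds. Treating the cases $p_j+u_j\le\tau$ and $p_j+u_j>\tau$ separately, one finds $(\sqrt{p_j}-\sqrt{u_j})^2\le\tau+2\delta_j$. Therefore

$$\epsilon\le h_N(p,pI_G)+h_N(pI_G,uI_G)+\frac\epsilon4\le\sqrt\Lambda+\Big(2\Lambda+\frac{\epsilon^2}{64}\Big)^{1/2}+\frac\epsilon4.$$

This forces $\Lambda\ge\epsilon^2/16$, so on (4.2) the second condition fails. We have proved the following.

**Theorem 2.** *There is an absolute constant $C$ such that, in the setting of (2.1), if $n\epsilon^2\ge C(H_n+\sqrt N)$, then the test (4.1) of $p\in\mathcal M$ against $h_N(p,\mathcal M)\ge\epsilon$ has both error probabilities at most $1/20$.*

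### 4.3. Tables and infinite-dimensional nulls

Theorem 2 and (2.2) give the bound for tables.

**Corollary 1.** *For every ANOVA model $\mathcal M$ on a table of $N$ cells, with $D$ and $s$ as in Section 2.2,*

$$n^*(\mathcal M,\epsilon)\le C\,\frac{D\log(es/\epsilon)+\sqrt N}{\epsilon^2},$$

*where $C$ is an absolute constant.*

Real-valued basis functions, such as splines, can be handled by rounding.

**Corollary 2.** *Let $\phi=(\phi_1,\ldots,\phi_D)$ have entries bounded by one on an arbitrary domain. Let $R\ge1$ and $\delta=1/(200\sqrt n)$. Suppose each density in a class $\mathcal P$ is proportional to some $e^\eta$ with $\|\eta-\theta^T\phi\|_\infty\le\delta$ and $\|\theta\|_1\le R$. If*

$$n\epsilon^2\ge C\{D\log(2nR)+\sqrt N\}$$

*for a suitable absolute $C$, then $3n$ observations suffice to test $p\in\mathcal P$ against $h_N(p,\mathcal P)\ge\epsilon$ with error probabilities at most $1/10$.*

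**Proof.** Put $Q=\lceil R/\delta\rceil$ and $a=\lfloor Q\phi\rfloor$, ignoring values of $a$ that have $\rho$-probability zero. To $p\in\mathcal P$ associate $p'\propto\exp(\theta^Ta/Q)$, and let $\mathcal M$ be the set of these $p'$. Then $|\log(p/p')|\le4\delta$, so $h(p,p')\le3\delta$. The laws of $3n$ observations from $p$ and $p'$ differ in total variation by at most $3\delta\sqrt{3n}<1/20$.

Every alternative is at $h_N$-distance at least $\epsilon-3\delta\ge\epsilon/2$ from $\mathcal M$, and $H_n\le D\log(2nQ+1)$. Apply Theorem 2 with $\epsilon/2$. $\square$

For an example on $[0,1]^d$ with $d$ fixed, let the terms in (1.1) have order at most $r$ and lie in a Hölder ball of fixed smoothness $\gamma>r/2$ and radius $R_0\ge1$. Piecewise Taylor polynomials give $D=O((R_0^2n)^{r/(2\gamma)})$ and $R=O(R_0D)$. The required sample size is polynomial in $R_0$, although the density can be exponentially small in $R_0$.

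## 5. Lower Bounds

In this section $\mathcal X=\{1,\ldots,k\}^d$, the model $\mathcal M=\mathcal M(\mathcal S)$ has order $r<d$, and $\epsilon\le1/25$. Limits are taken as $k\to\infty$ with $r$ fixed, and are uniform in $d$, $\mathcal S$, and $\epsilon$. Distributions are described by their cell probabilities.

### 5.1. Distance from the model

Our alternatives favor one cell at random in each of many pairs of cells. If $p$ gives the cells of a pair probabilities $p_1>p_2$ while $q$ gives them $q_1\le q_2$, then the pair contributes to $h^2(p,q)$ at least

$$\tfrac12(\sqrt{p_1}-\sqrt{p_2})^2. \tag{5.1}$$

A model of low dimension must get many pairs wrong.

**Lemma 2.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $U\subset\mathbb R^L$ be a subspace of dimension at most $c_0L$, and let $\sigma_1,\ldots,\sigma_L$ be independent fair signs. With probability at least $1-e^{-L/16}$, every $w\in U$ has $\sigma_iw_i\le0$ for at least $L/4$ indices.*

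**Proof.** The sets $\{i:w_i>0\}$, $w\in U$, form a class of Vapnik-Chervonenkis dimension at most $\dim U$. By Sauer's lemma they number at most $(e/c_0)^{c_0L}$, which is at most $e^{L/16}$ for small $c_0$. By Hoeffding's inequality, a fixed set differs from $\{i:\sigma_i=1\}$ in fewer than $L/4$ places with probability at most $e^{-L/8}$. $\square$

### 5.2. Perturbations of the uniform table

The term $k^{d/2}$ comes from the construction of Paninski (2008). Let $N=k^d$, and form $L=\lfloor k/2\rfloor k^{d-1}$ disjoint pairs of cells, the cells of a pair differing only in the first variable. Give the $i$th pair probabilities $(1\pm5\epsilon\sigma_i)/N$, with independent fair signs $\sigma_i$, and give any remaining cell $1/N$.

As $q$ ranges over $\mathcal M$, its log odds on the pairs lie in a space of dimension at most

$$\binom{d-1}{r-1}k^r\le r^{d-r}k^r\le\frac{rN}{k}\le c_0L$$

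for large $k$. By Lemma 2 and (5.1), $h^2(p,\mathcal M)\ge25\epsilon^2L/(8N)>\epsilon^2$ with probability tending to one.

The likelihood ratio of $n$ observations from this mixture to $n$ uniform observations has second moment

$$E\Big(1+\frac{50\epsilon^2}{N}\sum_i\sigma_i\sigma_i'\Big)^n\le\exp\Big(\frac{625n^2\epsilon^4}{N}\Big),$$

where $\sigma'$ is an independent copy of $\sigma$. If $n\epsilon^2\le\sqrt N/50$, the two laws are within $1/3$ in total variation. Hence for large $k$,

$$n^*(\mathcal M,\epsilon)\ge\frac{k^{d/2}}{50\epsilon^2}. \tag{5.2}$$

### 5.3. Paired comparisons

The term $k^r$ requires a cycle in the model.

**Assumption A.1** One has $r\ge2$. There are a set $Z$ of $r-1$ variables and distinct variables $j_0,\ldots,j_t$ outside $Z$, with $t\ge1$, such that $\mathcal S$ contains $Z\cup\{j_0\}$, $Z\cup\{j_t\}$, and all pairs $\{j_{i-1},j_i\}$, but contains no $Z\cup\{j_i\}$ with $0<i<t$.

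For $2\le r<d$, the model $\mathcal M_r$ satisfies A.1 with $t=1$. A two-way model satisfies it exactly when its graph has a cycle. To see this, take $Z$ to be a vertex on a cycle, and take a shortest path that joins two of its neighbors while avoiding it.

We place a Bradley-Terry model for paired comparisons in each of the $K=k^{r-1}$ slices $z$ of the table, using the log-linear representation of Fienberg and Larntz (1976). Lower bounds for testing such choice models were obtained by Seshadri and Ugander (2019). Our comparison of a layered instance with a random one is related to the lower bound of Bender and Ron (2002) for testing acyclicity. Here we need the two instances to agree exactly on small forests.

Put

$$m=\Big\lfloor\frac{\log k}{\log\log k}\Big\rfloor-3,\qquad b=\lceil12/c_0\rceil\,m,$$

so that $3\le b\le\log k$ for large $k$. By Erdős and Sachs (1963), there is a $b$-regular graph with at most $4b^{m+1}$ vertices and no cycle of length $m$ or less. It has at most $2b^{m+2}\le2k/\log k$ edges. Taking disjoint copies, we obtain a $b$-regular graph $(V,E)$ with no such cycle and with $k/4\le|E|\le k/3$. Orient each edge arbitrarily, writing $y=(x,x')$.

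Call $(y,z)$ a *comparison*. There are $M=|E|K\ge k^r/4$ of them, and each receives a state $\sigma_{y,z}\in\{-1,0,1\}$. Draw independent heights $\xi_z(x)$, uniform on $\{1,\ldots,2m\}$, for all vertices and slices. The two priors are as follows.

- *Null prior.* Set $\sigma_{y,z}=\xi_z(x)-\xi_z(x')$ if this difference is $\pm1$, and $\sigma_{y,z}=0$ otherwise.
- *Alternative prior.* If both heights are at most $m$, use the same rule. If exactly one is at most $m$, set $\sigma_{y,z}=0$. If both exceed $m$, draw $\sigma_{y,z}$ independently, with values $1,-1,0$ having probabilities $1/m$, $1/m$, $1-2/m$.

The states determine a measure $\nu$ on the table. Label the vertices and the edges by integers below $k$. Call $(x,y)$ an *incidence* if $x$ is an end of the edge $y$, or if $(x,y)=(k,k)$. There are at most $k$ incidences, and we label them as well. For an incidence $(x,y)$, let $[x,y,z]$ be the cell in which

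- variable $j_0$ equals $x$, variable $j_t$ equals $y$, and the variables in $Z$ equal $z$;
- variables $j_1,\ldots,j_{t-1}$ all equal the label of $(x,y)$;
- all other variables equal one.

Put $\mu=500\epsilon^2<1$ and $\pi=\mu m/M$. If $y=(x,x')$ and $\sigma_{y,z}=1$, give $[x,y,z]$ mass $4\pi/5$ and $[x',y,z]$ mass $\pi/5$. Reverse these masses if $\sigma_{y,z}=-1$. Give each cell $[k,k,z]$ mass $1/K$, and give all remaining cells mass zero. Finally, let $p=\nu/\nu(\mathcal X)$, noting that $\nu(\mathcal X)\ge1$.

**Lemma 3.** *Under the null prior, $p$ is in the closure of $\mathcal M$. Under the alternative prior, $h(p,\mathcal M)>\epsilon$ with probability tending to one. If $t\ge2$, then under either prior $p$ is in the closure of $\mathcal M_r$.*

**Proof.** The indicator of the set of cells $[x,y,z]$ is a product of one-variable factors and of two-variable factors along the path $j_0,\ldots,j_t$. Under the null prior, the mass of $[x,y,z]$ is $4^{\xi_z(x)}c(y,z)$, where

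$$c(y,z)=\frac{\pi|\sigma_{y,z}|}{\sum_{v\in y}4^{\xi_z(v)}},\qquad c(k,z)=\frac1K,\qquad\xi_z(k)=0.$$

These two factors belong to $Z\cup\{j_0\}$ and $Z\cup\{j_t\}$, which proves the first claim. If $t\ge2$, the mass of $[x,y,z]$ is always a function of the $r$ variables in $Z\cup\{j_1\}$, which proves the last.

Under the alternative prior, let $L'$ count the comparisons with nonzero state, and let $L$ count those among them with both heights above $m$. Then $EL=M/(2m)$ and $EL'\le M/m$. Each count is a sum of $K\ge k$ independent variables with values in $[0,|E|]$, so its standard deviation is at most $M/\sqrt K=o(M/m)$. Thus, with probability tending to one,

$$L\ge\frac{M}{4m},\qquad\nu(\mathcal X)=1+\pi L'\le3. \tag{5.3}$$

Given the heights and the positions of the nonzero states, the signs of these $L$ comparisons are independent and fair.

For $q\in\mathcal M$, consider the log odds $\log(q[x,y,z]/q[x',y,z])$. Since $\mathcal S$ has order $r$, a term containing $Z$ involves at most one further variable, and by A.1 that variable is not among $j_1,\ldots,j_{t-1}$. Such a term therefore cancels unless it is the term for $Z\cup\{j_0\}$, which has $|V|K$ relevant values. Every other term omits a variable of $Z$, and contributes a function of $y$ and the remaining $r-2$ coordinates of $z$. Hence the log odds lie in a fixed space of dimension at most

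$$|V|K+(r-1)|E|k^{r-2}=M\Big(\frac2b+\frac{r-1}{k}\Big)\le\frac{3M}{b}\le c_0L.$$

By Lemma 2, with probability tending to one, every $q\in\mathcal M$ gets at least $L/4$ comparisons wrong. By (5.1) and (5.3), each of them contributes at least $\pi/30$. Therefore

$$h^2(p,\mathcal M)\ge\frac{M}{16m}\cdot\frac{\pi}{30}=\frac{\mu}{480}>\epsilon^2.\qquad\square$$

The proof uses $q$ only through these log odds, a fact needed in Section 6.

### 5.4. Indistinguishability

**Lemma 4.** *Fix a slice $z$, and let $F\subset E$ be a forest containing no path of $m$ edges. Then $(\sigma_{y,z})_{y\in F}$ has the same law under the two priors.*

**Proof.** Take a tree in $F$ with $i\ge1$ edges, and prescribe a nonzero state on each edge. Read as differences of heights, the states determine the heights on the tree up to a common shift. Let $\omega<m$ be the largest of these heights minus the smallest.

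Under the null prior there are $2m-\omega$ admissible shifts, so the prescribed states have probability $(2m-\omega)/(2m)^{i+1}$. Under the alternative prior, the heights on the tree must all be at most $m$ or all exceed $m$. The two cases give

$$\frac{m-\omega}{(2m)^{i+1}}+\frac{1}{2^{i+1}m^i}=\frac{2m-\omega}{(2m)^{i+1}},$$

which is the same number.

Under both priors, the states on vertex-disjoint trees are independent. Hence every assignment of nonzero states to a subset of $F$ has the same probability under the two priors. These probabilities determine the joint law, because $I_{[\sigma=0]}=1-I_{[\sigma=1]}-I_{[\sigma=-1]}$. $\square$

Now let $n=\lfloor k^r/(8\mu\log^{r+3}k)\rfloor$, and observe a Poisson process with intensity $2n\nu$. It can be generated as follows. Each comparison receives an independent Poisson number of probes with mean $\lambda=2n\pi$, independently of the states. A probe yields nothing if the state is zero. Otherwise it yields the favored cell with probability $4/5$ and the other cell with probability $1/5$. The counts in the cells $[k,k,z]$ do not depend on the states.

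Our choices give

$$b\lambda=\frac{2n\mu mb}{M}\le(\log k)^{-(r+1)}.$$

The probability that the probed edges of some slice contain a path of $m$ edges is therefore at most

$$K|V|(b\lambda)^m\le k^r(\log k)^{-(r+1)m}\le k^{-1}(\log k)^{4(r+1)}\to0.$$

Every cycle of the graph contains such a path. So outside this event, the probed edges of each slice form a forest to which Lemma 4 applies. The slices are independent, and it follows that the laws of the Poisson process under the two priors differ by $o(1)$ in total variation.

With probability at least $1-2/n$ the process has at least $n$ points, and in random order they are independent draws from $p$. Suppose a test based on $n$ observations had both error probabilities at most $1/10$, and apply it to the first $n$ points. By Lemma 3, it would reject with probability at most $0.1+o(1)$ under one prior and at least $0.9-o(1)$ under the other. This is impossible for large $k$. If $t\ge2$, the argument uses only limits of alternatives in $\mathcal M_r$. Together with (5.2), this proves the following.

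**Theorem 3.** *There are an absolute $c>0$ and constants $k_0(r)$ such that the following hold for $k\ge k_0(r)$, $\epsilon\le1/25$, and every model $\mathcal M$ of order $r<d$ on $\{1,\ldots,k\}^d$.*

*(i) One has $n^*(\mathcal M,\epsilon)\ge ck^{d/2}/\epsilon^2$.*

*(ii) Under Assumption* A.1*, $n^*(\mathcal M,\epsilon)\ge ck^r/(\epsilon^2\log^{r+3}k)$.*

*(iii) If* A.1 *holds with $t\ge2$, the bound in (ii) also holds for $n^*(\mathcal M,\mathcal M_r,\epsilon)$.*

In Corollary 1, a model of order $r$ has $s\le(d+1)^r$ and $D\le sk^r$. Also $d^{r+1}k^r\le C_r(k^r+k^{d/2})$ for $k\ge2$. The upper and lower bounds thus match up to logarithms.

**Corollary 3.** *In the setting of Theorem 3, suppose that $d\ge2r$ or that* A.1 *holds. Then*

$$\frac{c}{\epsilon^2}\Big(\frac{k^r}{\log^{r+3}k}+k^{d/2}\Big)\le n^*(\mathcal M,\epsilon)\le\frac{C_r\log(1/\epsilon)}{\epsilon^2}\big(k^r+k^{d/2}\big),$$

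*where $c>0$ is absolute and $C_r$ depends only on $r$. In particular, this holds for $\mathcal M_r$ whenever $1\le r<d$.*

Among models of order at most two in $d\ge3$ variables, the corollary omits only those in the second and third rows of Table 1.

## 6. Nested Models in High Dimensions

The term $k^{d/2}$ makes unrestricted alternatives impractical when $d$ is large. One then fits a model such as $\mathcal M_2$ and asks which terms can be dropped, as in the data examples of Gu, Jeon, and Lin (2013).

Suppose $r\ge2$ and $d\ge r+2$, and remove a single $r$-way term from $\mathcal M_r$. Write that term as $Z\cup\{j_1\}$, and let $j_0$ and $j_2$ be two other variables. Then A.1 holds with $t=2$. By Theorem 3(iii), for large $k$ and $\epsilon\le1/25$, testing this one term takes at least $ck^r/(\epsilon^2\log^{r+3}k)$ observations.

For a block of terms the cost also grows with $d$. Let $g=\lfloor d/(r+2)\rfloor$, and take disjoint groups $V_1,\ldots,V_r$ of $g$ variables each. Let $\mathcal M^-$ be $\mathcal M_r$ without the $g^r$ terms that take one variable from each group.

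**Theorem 4.** *Let $r\ge2$, $d\ge r+2$, $k\ge2$, and $\epsilon\le1/25$. If $dk$ exceeds a constant depending on $r$, then*

$$\frac{c_r(dk)^r}{\epsilon^2\log^{r+3}(dk)}\le n^*(\mathcal M^-,\mathcal M_r,\epsilon)\le\frac{C_r(dk)^r\log(d/\epsilon)}{\epsilon^2},$$

*with positive constants depending only on $r$. With the sample size on the right, every $p\in\mathcal M_r$ can be estimated to Hellinger accuracy $\epsilon/3$ with probability at least $0.9$.*

**Proof.** Compute $\ell$ in (3.1) for the model $\mathcal M_r$. By Theorem 1, (2.2), and Markov's inequality, $h(p,\ell)\le\epsilon/3$ with probability at least $0.9$. Rejecting when $h(\ell,\mathcal M^-)>\epsilon/2$ gives the upper bound.

For the lower bound, take two more groups $V_{r+1}$ and $V_{r+2}$ of size $g$. Let $\Omega$ be the set of cells in which exactly one variable of each group differs from $k$ and all ungrouped variables equal one. On $\Omega$, each group encodes a single variable with $\kappa=g(k-1)$ levels, and $dk/(4r+8)\le\kappa\le dk$. Thus $\Omega$ is a copy of $\{1,\ldots,\kappa\}^{r+2}$.

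On this copy, let $\mathcal N^-$ be the model with all terms of order at most $r$ except $\{1,\ldots,r\}$. It satisfies A.1 with $t=2$. Use the two priors of Section 5.3 for $\mathcal N^-$, regarded as priors on distributions supported in $\Omega$.

The set $\Omega$ is the zero set of

$$J(x)=\sum_{i=1}^{r+2}\Big(\sum_{j\in V_i}I_{[x_j\ne k]}-1\Big)^2+\sum_{j\text{ ungrouped}}I_{[x_j\ne1]}.$$

This function uses only main effects and two-way terms within groups, and $e^{-cJ}\to I_\Omega$ as $c\to\infty$. On $\Omega$, a non-negative function of several encoded variables is a product of factors, each involving one original variable from each of the corresponding groups. Hence the null prior is carried by the closure of $\mathcal M^-$, and the alternative prior by the closure of $\mathcal M_r$.

Conversely, a term of $\mathcal M^-$ meets at most $r$ groups and never meets all of $V_1,\ldots,V_r$. The restriction to $\Omega$ of any $q\in\mathcal M^-$ is therefore proportional to a member of $\mathcal N^-$, and has the same log odds. The separation in Lemma 3 thus holds for $\mathcal M^-$. The argument of Section 5.4 applies with $\kappa$ in place of $k$. $\square$

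With $r=k=2$, Theorem 4 concerns Ising models with arbitrary couplings and fields. It exhibits a graph for which testing the fit takes $d^2/\epsilon^2$ observations up to logarithms. This is also the cost of learning an arbitrary Ising model in total variation (Devroye, Mehrabian, and Reddad (2020)).

## 7. Summary and Discussion

Every log density ANOVA model on a finite domain can be tested, with no condition on the cell probabilities, at about the cost of fitting the model plus the cost of testing a simple null. Neither cost can be avoided, beyond logarithmic factors, for the complete model of a given order with many levels per variable. For the nested problems of Section 6, the cost of fitting remains even though the alternative is itself a model of order $r$.

Since $h^2\le\mathrm{KL}$, the lower bounds also hold when separation is measured by the Kullback-Leibler projection of Gu (2004). The upper bounds are claimed only for Hellinger separation. The lower bounds use tables with empty or nearly empty cells and large interactions. They do not apply to classes in which $\eta$ is bounded by a constant, and they do not contradict the simulations of Gu, Jeon, and Lin (2013). They show that any general guarantee of the kind those simulations suggest must restrict the density.

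Several questions remain. The probabilities $f_n$ in (3.1) are sums over tables with given margins, and we do not know whether a polynomial-time test attains Corollary 1. The logarithmic gaps in Corollary 3 and Theorem 4 are not closed. For models with $r>d/2$ that fail A.1, Table 1 shows that $k^r$ can be too large, and we have no general formula. Finally, Corollary 2 supplies a valid test for smooth infinite-dimensional nulls, but we have not shown that its rate is optimal.

## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *Adv. Neural Inf. Process. Syst.* **28**.

Arora, V., Bhattacharyya, A., Canonne, C. L. and Yang, J. Q. (2023). Near-optimal degree testing for Bayes nets. *Proc. IEEE Int. Symp. Inform. Theory*.

Bartlett, M. S. (1935). Contingency table interactions. *J. Roy. Statist. Soc. Suppl.* **2**, 248-252.

Bender, M. A. and Ron, D. (2002). Testing properties of directed graphs: Acyclicity and connectivity. *Random Structures Algorithms* **20**, 184-205.

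Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proc. 50th ACM Symp. Theory Comput.*, 735-748.

Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? *Proc. 29th ACM-SIAM Symp. Discrete Algorithms*, 2747-2764.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Statist.* **14**, 2338-2361.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26**, 363-397.

Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2018). Sample-optimal identity testing with high probability. *Proc. 45th Int. Colloq. Automata, Languages, and Programming*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proc. 57th IEEE Symp. Found. Comput. Sci.*, 685-694.

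Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12**, 251-257.

Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching on bounded domains: Nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Fienberg, S. E. and Larntz, K. (1976). Log linear representation for paired and multiple comparisons models. *Biometrika* **63**, 245-254.

Gu, C. (2004). Model diagnostics for smoothing spline ANOVA models. *Can. J. Statist.* **32**, 347-358.

Gu, C., Jeon, Y. and Lin, Y. (2013). Nonparametric density estimation in high-dimensions. *Statist. Sinica* **23**, 1131-1153.

Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. *Ann. Statist.* **5**, 1148-1169.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* **6**, 473-484.

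Kaimanovich, V. A. and Vershik, A. M. (1983). Random walks on discrete groups: Boundary and entropy. *Ann. Probab.* **11**, 457-490.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015). On learning distributions from their samples. *Proc. 28th Conf. Learning Theory*, 1066-1100.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2023). Conditional independence testing for discrete distributions: Beyond $\chi^2$- and $G$-tests. arXiv:2308.05373.

Koehler, K. J. (1986). Goodness-of-fit tests for log-linear models in sparse contingency tables. *J. Amer. Statist. Assoc.* **81**, 483-493.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54**, 4750-4755.

Seshadri, A. and Ugander, J. (2019). Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. *Proc. ACM Conf. Economics and Computation*.

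Vuffray, M., Misra, S. and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. *Adv. Neural Inf. Process. Syst.* **33**.

Wu, S., Sanghavi, S. and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. *Adv. Neural Inf. Process. Syst.* **32**.
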